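\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,times,parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\Ts}{T^{(s)}}
\newcommand{\Tt}{T^{(t)}}
\newcommand{\ls}{l^{(s)}}
\newcommand{\lt}{l^{(t)}}
\DeclareMathOperator{\sign}{sign}

\title{Closed-form lasso path for the shortest path problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The lasso formulation of the shortest path problem is solved in closed form for every value of the regularization parameter. The solution is a nonnegative combination of shortest paths, and its residual is a multiple of the difference of two truncated distance functions. This gives a short proof of the theorem of Dong, Taghvaei and Georgiou that least angle regression (LARS) behaves like the bi-directional Dijkstra algorithm: it grows two shortest path trees, never removes an edge, and stops once the trees connect. The same argument gives uniqueness of the lasso solution and covers simultaneous joins. No joining or crossing time has to be computed.
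\end{abstract}

\section{Introduction}

A shortest path between two vertices $s$ and $t$ is classically found by growing a tree from $s$, as in Dijkstra's algorithm~\cite{dijkstra}, or by growing trees from both ends~\cite{nicholson}. It can also be found by $l_1$-regularized regression, the lasso~\cite{lasso}, as noted by Chin et al.~\cite{chin}. Dong, Taghvaei and Georgiou~\cite{dtg20} discovered that the two approaches pass through the same intermediate objects: as the regularization parameter decreases, the LARS algorithm~\cite{lars} builds the trees of a bi-directional search.

The only proofs of this theorem that we know are the original one and its expanded version in~\cite[Theorem 8]{dtg25}. Both start from the pseudo-inverse of the incidence matrix of a tree and derive the time at which each edge would join or leave the active set. They compare these times across iterations, and they prove termination by a further computation and a case analysis on the order in which three edges arrive. In this paper these calculations are replaced by two steps.

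(i) We write down the lasso solution for all parameter values at once, in~\eqref{eq:solution}, and verify it with the triangle inequality.

(ii) We read the behavior of LARS from this formula. Vertices arrive in Dijkstra's order because the trees span growing balls. No edge leaves because the paths in the formula cannot cancel. The algorithm ends because the balls stop growing when their radii add up to the distance from $s$ to $t$.

The ingredients have precedents. Certifying a lasso solution by its residual is standard~\cite{osborne}, as is the uniqueness criterion of~\cite[Lemma 2]{unique}, which was also used in~\cite{dtg20} and is reproved below. Truncated distances are familiar node potentials in network flows~\cite{amo}. The shape of our potential, a cone and an inverted cone of prescribed volume, is borrowed from the growing sandpiles of Aronsson, Evans and Wu~\cite{aew}; see~\cite{mazon} for such models on graphs. Related work includes the lasso path for unbalanced optimal transport~\cite{chapel} and the use of Lipschitz potentials and metric balls in $l_1$ flow diffusion~\cite{diffusion}. The contribution here is the explicit solution and the proof that it yields.

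Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:lasso} recalls the lasso problem and LARS. The solution is given in Section~\ref{sec:path}, and the theorem is stated and deduced in Section~\ref{sec:relation}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Graph notation}
We work with a connected simple undirected graph that has $n$ vertices and edges $e_1,\dots,e_m$ of weights $w_1,\dots,w_m>0$. Put $W=\mathrm{diag}(w_1,\dots,w_m)$, write $z_+=\max(z,0)$, and let $\delta_v\in\mathbb R^n$ be the unit vector at vertex $v$. Orient the edges arbitrarily. If $e_j$ points from $v$ to $v'$, then column $j$ of the incidence matrix $D$ is $\delta_v-\delta_{v'}$. The columns indexed by a forest are linearly independent, since a nontrivial combination of them is nonzero at any leaf of its support.

The incidence vector $x^{(p)}\in\mathbb R^m$ of a path $p$ has entry $+1$ on the edges traversed forwards, $-1$ on those traversed backwards, and $0$ elsewhere. If $p$ runs from $v$ to $v'$, then telescoping gives
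\begin{equation}\label{eq:telescope}
Dx^{(p)}=\delta_v-\delta_{v'}.
\end{equation}

\subsection{Shortest paths and Dijkstra's algorithm}
Fix vertices $s\ne t$ at distance $\ell$, and let $\ls_v$ and $\lt_v$ be the distances of $v$ from $s$ and $t$. We make the same assumption as~\cite{dtg20}.

\noindent{\bf Assumption A1:} For every vertex $v$ there is exactly one shortest path $p_{s,v}$ from $s$ to $v$, and exactly one shortest path $p_{v,t}$ from $v$ to $t$.

We write $x^{(s,v)}$ and $x^{(v,t)}$ for their incidence vectors. The triangle inequality reads
\begin{equation}\label{eq:triangle}
\ls_v+\lt_v\ge\ell,\quad\text{with equality if and only if $v$ lies on $p_{s,t}$.}
\end{equation}
Subpaths of shortest paths are shortest. Hence the paths $p_{s,v}$ to the vertices of a ball $\{v:\ls_v\le r\}$ form a tree on that ball, its \emph{shortest path tree}. Dijkstra's algorithm builds these trees for increasing $r$, each time attaching a nearest remaining vertex by the last edge of its shortest path. The bi-directional version interleaves a run from $s$ with a run from $t$.

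\section{Lasso formulation and LARS algorithm}\label{sec:lasso}

With $Q=DW^{-1}$, $y=\delta_s-\delta_t$ and $\lambda>0$, the problem studied in~\cite{dtg20} is
\begin{equation}\label{eq:lasso}
\min_{\beta\in\mathbb R^m}~\frac12\|y-Q\beta\|_2^2+\lambda\|\beta\|_1.
\end{equation}

\subsection{KKT conditions and uniqueness}\label{sec:kkt}
Call $u=(y-Q\beta)/\lambda\in\mathbb R^n$ the \emph{potential} of $\beta$, and let $Q_j$ be column $j$ of $Q$. By convexity, $\beta$ is a minimizer if and only if zero is a subgradient there, that is,
\begin{equation}\label{eq:kkt}
|Q_j^Tu|\le1\ \text{ for all }j,\qquad Q_j^Tu=\sign(\beta_j)\ \text{ whenever }\beta_j\neq0.
\end{equation}
For an edge $e_j$ from $v$ to $v'$, the number $Q_j^Tu=(u_v-u_{v'})/w_j$ is the slope of $u$. Call the edge \emph{tight} if this slope is $\pm1$. Then~\eqref{eq:kkt} says that no slope exceeds one in magnitude, and that the flow $x=W^{-1}\beta$ runs only downhill along tight edges.

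All minimizers have the same $Q\beta$, for otherwise the midpoint of two of them would be strictly better. They therefore have the same potential and are supported on the same set of tight edges. Thus \emph{if the tight edges of a minimizer form a forest, the minimizer is unique}, because the corresponding columns of $Q$ are independent.

\subsection{LARS algorithm}
We use the lasso version of LARS~\cite{lars,unique}, as in~\cite{dtg20}. It maintains a breakpoint $\lambda_k$, an active set $\calA_k$ of edges, and a vector $\sigma_k$ of signs on $\calA_k$, starting from $\lambda_0=\infty$ and $\calA_0=\emptyset$. Iteration $k$ forms the affine function $\beta^{(k)}(\lambda)$ that is supported on $\calA_k$ and solves
\begin{equation}\label{eq:active}
Q_{\calA_k}^T\big(y-Q\beta^{(k)}(\lambda)\big)=\lambda\sigma_k,
\end{equation}
taking the solution of least Euclidean norm if there are several. Here $Q_{\calA_k}$ consists of the active columns of $Q$. The breakpoint $\lambda_{k+1}$ is the largest $\lambda\in(0,\lambda_k)$ at which one of the following events occurs.
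\begin{itemize}
\item Joining: an edge $e_j\notin\calA_k$ satisfies $Q_j^T(y-Q\beta^{(k)}(\lambda))=\pm\lambda$. It is added with that sign.
\item Crossing: the entry of $\beta^{(k)}$ on an active edge changes sign at $\lambda$. That edge is removed.
\end{itemize}
Simultaneous events are carried out together, as in the example of~\cite{dtg20}. If there is no event, then $\lambda_{k+1}=0$ and the algorithm returns $x=W^{-1}\beta^{(k)}(0)$.

\section{Solution path in closed form}\label{sec:path}

\subsection{Construction}
The volumes of the cones of height $r$ at $s$ and at $t$,
\[
M_s(r)=\sum_v\big(r-\ls_v\big)_+,\qquad M_t(r)=\sum_v\big(r-\lt_v\big)_+,
\]
are continuous increasing bijections of $[0,\infty)$. So there is a unique $\lambda_*>0$ with $M_s^{-1}(1/\lambda_*)+M_t^{-1}(1/\lambda_*)=\ell$. Given $\lambda$, define radii $r_s,r_t>0$ by
\begin{equation}\label{eq:radii}
M_s(r_s)=M_t(r_t)=\frac{1}{\max(\lambda,\lambda_*)}.
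\end{equation}
As $\lambda$ decreases from $\infty$ to $\lambda_*$, the radii increase continuously and strictly from zero, and afterwards they are constant. In particular $r_s+r_t\le\ell$, with equality exactly when $\lambda\le\lambda_*$. Set
\[
f_v=\big(r_s-\ls_v\big)_+,\qquad g_v=\big(r_t-\lt_v\big)_+,\qquad \theta=(1-\lambda/\lambda_*)_+,
\]
so that $\lambda\sum_vf_v=\lambda\sum_vg_v=1-\theta$. Our candidate solution is $\beta(\lambda)=Wx(\lambda)$, where
\begin{equation}\label{eq:solution}
\boxed{\;x(\lambda)=\lambda\sum_vf_v\,x^{(s,v)}+\lambda\sum_vg_v\,x^{(v,t)}+\theta\,x^{(s,t)}.\;}
\end{equation}
Consider the balls $\Ts=\{v:\ls_v\le r_s\}$ and $\Tt=\{v:\lt_v\le r_t\}$. Let $\calF(\lambda)$ be the family consisting of the paths
\[
p_{s,v}\ \ (v\in\Ts),\qquad p_{v,t}\ \ (v\in\Tt),\qquad\text{and, if $\lambda\le\lambda_*$,}\quad p_{s,t}.
\]
It contains every path that has a nonzero coefficient in~\eqref{eq:solution}. Let $\calA(\lambda)$ be the set of edges of these paths.

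\begin{lemma}\label{lem:solution}
Let A1 hold and let $\lambda>0$. Then $\beta(\lambda)$ is the unique minimizer of~\eqref{eq:lasso}. Its potential is $u=f-g$, every path in $\calF(\lambda)$ runs downhill, and the set of tight edges is $\calA(\lambda)$. For $\lambda>\lambda_*$ this set consists of the shortest path trees on $\Ts$ and $\Tt$, which are vertex-disjoint. For $\lambda\le\lambda_*$ it is a single tree.
\end{lemma}

\begin{proof}
By~\eqref{eq:triangle} and $r_s+r_t\le\ell$, the interval
\[
I_v=\big[\,r_s-\ls_v,\ \lt_v-r_t\,\big]
\]
is nonempty, and it is a single point exactly when $\lambda\le\lambda_*$ and $v$ lies on $p_{s,t}$. The number $u_v=f_v-g_v$ is the point of $I_v$ nearest to zero:
\begin{equation}\label{eq:clip}
u_v=\max\big\{r_s-\ls_v,\ \min\{0,\ \lt_v-r_t\}\big\}.
\end{equation}
It is the left endpoint for $v\in\Ts$, the right endpoint for $v\in\Tt$, and zero otherwise.

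\emph{1) Optimality.} By~\eqref{eq:telescope},
\[
Dx(\lambda)=\lambda\sum_vf_v(\delta_s-\delta_v)+\lambda\sum_vg_v(\delta_v-\delta_t)+\theta y=y-\lambda u,
\]
so $u$ is the potential of $\beta(\lambda)$. Distances change by at most $w_j$ across $e_j$, and maxima and minima preserve this property. By~\eqref{eq:clip}, all slopes of $u$ thus lie in $[-1,1]$. Moreover,
\[
u_s-u_v=\ls_v\ \ (v\in\Ts),\qquad u_v-u_t=\lt_v\ \ (v\in\Tt),\qquad u_s-u_t=\ell\ \ (\lambda\le\lambda_*).
\]
So $u$ drops along each path of $\calF(\lambda)$ by the full length of the path, which forces every edge of the path to be tight and traversed downhill. Since $x(\lambda)$ is a nonnegative combination of these paths, \eqref{eq:kkt} holds.

\emph{2) No other edge is tight.} Suppose that $u_v-u_{v'}=w$ on an edge $(v,v')$ of weight $w$. Then $u_v>0$ or $u_{v'}<0$. Exchanging $s$ and $t$ negates $u$ and preserves $\calA(\lambda)$, so we may assume $u_v>0$. Then $v\in\Ts$, and
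\[
u_{v'}=r_s-\ls_v-w\le r_s-\ls_{v'}\le u_{v'}.
\]
Both inequalities are therefore equalities. By the first and A1, our edge is the last edge of $p_{s,v'}$. By the second, $u_{v'}$ is the left endpoint of $I_{v'}$. If $u_{v'}\ge0$, this gives $v'\in\Ts$. If $u_{v'}<0$, then $u_{v'}$ is also the right endpoint, so $\lambda\le\lambda_*$ and $p_{s,v'}$ is an initial part of $p_{s,t}$. In both cases the edge belongs to $\calA(\lambda)$.

\emph{3) No cycles.} A vertex common to both balls has $I_v=\{0\}$. For $\lambda>\lambda_*$ this is impossible, so the two trees are disjoint. For $\lambda\le\lambda_*$, the only possible common vertex is a vertex of $p_{s,t}$ with $\ls_v=r_s$. The vertices of $p_{s,t}$ with $\ls_v\le r_s$ lie in $\Ts$, and those with $\ls_v\ge r_s$ lie in $\Tt$. Hence either the trees share exactly one vertex and together contain $p_{s,t}$, or they are disjoint and $p_{s,t}$ adds one edge between them. Either way $\calA(\lambda)$ is a tree.

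The tight edges thus always form a forest, and uniqueness follows from Section~\ref{sec:kkt}.
\end{proof}

\subsection{Numerical example}
For Nicholson's graph in~\cite[Fig.~1]{dtg20}, with $s=1$ and $t=9$, the distances are
\[
\ls=(0,3,4,7,7,6,11,7,8),\qquad \lt=(8,5,4,5,3,2,5,2,0).
\]
The balls gain vertices when $1/\lambda$ reaches $M_t(2)=2$, then $M_s(3)=3$, and then $M_s(4)=M_t(3)=5$. The radii add up to $\ell=8$ at $M_s(32/7)=M_t(24/7)=47/7$. This gives $\lambda=1/2,\ 1/3,\ 1/5$ and $\lambda_*=7/47\approx0.1489$, the four breakpoints reported there.

\section{Relationship between LARS and Dijkstra}\label{sec:relation}

We can now prove the result of~\cite[Lemma III.2 and Section V]{dtg20}.

\begin{theorem}\label{thm:main}
Under A1, problem~\eqref{eq:lasso} has a unique solution for every $\lambda>0$, and LARS traces it. The active set consists of two disjoint shortest path trees rooted at $s$ and $t$, until these trees connect. Moreover:
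\begin{itemize}
\item[(a)] At each breakpoint before the connection, one or both trees grow. A tree that grows acquires the vertices nearest to its root among those outside the two trees, each by the last edge of its shortest path from the root.
\item[(b)] No crossing occurs, so no edge is ever removed from the active set.
\item[(c)] The trees connect at the breakpoint $\lambda_*$. The next breakpoint is zero, and the output is the incidence vector $x^{(s,t)}$ of the shortest path.
\end{itemize}
\end{theorem}

\begin{proof}
Uniqueness is part of Lemma~\ref{lem:solution}. By~\eqref{eq:radii}, a path with at least one edge belongs to $\calF(\lambda)$ either never or on a bounded interval $0<\lambda\le\mu$. So there are values
\[
\infty=\mu_0>\mu_1>\dots>\mu_K>\mu_{K+1}=0
\]
such that $\calA(\lambda)$ is constant on each $(\mu_{k+1},\mu_k]$, with $\calA(\infty)=\emptyset$, and gains edges at each of $\mu_1,\dots,\mu_K$. A path that has entered $\calF(\lambda)$ stays there, so a tight edge keeps its slope as $\lambda$ decreases.

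We show by induction that $\lambda_k=\mu_k$ and $\calA_k=\calA(\mu_k)$, and that $\sigma_k$ lists the slopes of these edges. This is clear for $k=0$. Suppose it holds for some $k\le K$. For $\mu_{k+1}<\lambda<\mu_k$, the lemma shows that $\beta(\lambda)$ is supported on the forest $\calA_k$ and solves~\eqref{eq:active}. The columns of $Q_{\calA_k}$ are independent, so this solution is the only one. As~\eqref{eq:solution} is continuous on $[0,\infty)$, we obtain
\begin{equation}\label{eq:agree}
\beta^{(k)}(\lambda)=\beta(\lambda)\qquad\text{for }\mu_{k+1}\le\lambda<\mu_k.
\end{equation}
Consider the two kinds of event at a positive $\lambda$ in this range.

\emph{Joining.} By~\eqref{eq:agree}, the edges that join are the tight edges outside $\calA_k$, namely those of $\calA(\lambda)\setminus\calA_k$, and their signs are their slopes. Such edges exist exactly when $\lambda=\mu_{k+1}$.

\emph{Crossing.} The paths in~\eqref{eq:solution} all run downhill, so they do not cancel on any edge. Each coefficient $\lambda f_v$, $\lambda g_v$ or $\theta$, once positive, is positive at all smaller $\lambda>0$. Hence an entry of $\beta$ cannot vanish at $\lambda$ and be nonzero just above $\lambda$, as a crossing would require.

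Thus $\lambda_{k+1}=\mu_{k+1}$, and if $k<K$ the new active set and signs are as claimed. This completes the induction, and the lemma identifies the active sets with the asserted trees.

\emph{Proof of (a):} A vertex $v$ enters $\Ts$ when $r_s$ reaches $\ls_v$. By then all vertices nearer to $s$ have entered, so $v$ brings only the last edge of $p_{s,v}$. It is outside $\Tt$ because the balls are disjoint for $\lambda>\lambda_*$. The same holds with $s$ and $t$ exchanged.

\emph{Proof of (b):} The induction excluded crossings for every $k\le K$, including the final iteration.

\emph{Proof of (c):} The set $\calA(\lambda)$ first connects $s$ to $t$ at $\lambda_*$ and is constant afterwards. Hence $\lambda_K=\lambda_*$ and $\lambda_{K+1}=0$. By~\eqref{eq:agree} and~\eqref{eq:solution}, the output is $x(0)=x^{(s,t)}$.
\end{proof}

\begin{remark}[Breakpoints]
The breakpoint formulas of~\cite{dtg20} follow from~\eqref{eq:radii}. A vertex $v\neq s$ that enters $\Ts$ does so at $\lambda=1/M_s(\ls_v)$, and likewise for $\Tt$. Since $M_s(r_s)=|\Ts|\,r_s-\sum_{v\in\Ts}\ls_v$, and similarly for $t$, the equation $r_s+r_t=\ell$ gives, in terms of the final balls,
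\[
\lambda_*=\frac{|\Ts|+|\Tt|}{|\Ts||\Tt|\,\ell-|\Tt|\sum_{v\in\Ts}\ls_v-|\Ts|\sum_{v\in\Tt}\lt_v}.
\]
\end{remark}

\begin{remark}[Role of A1]
The optimality step of Lemma~\ref{lem:solution} does not use A1, so~\eqref{eq:solution} gives a minimizer for any choice of shortest paths. For the minimizer to be unique, even for almost all $\lambda$, it is not enough that $p_{s,t}$ be unique (compare~\cite[Remark 1]{dtg25}). Take a $4$-cycle of unit edges through $s$, and attach $t$ to $s$ by an edge of weight $7$. For every $\lambda<1/4$ we have $r_s>2$, so the two shortest paths from $s$ to the opposite vertex of the cycle give different minimizers.
\end{remark}

\section{Conclusion}
The lasso path of the shortest path problem is governed by two distance cones, one at each terminal. They have equal volume $1/\lambda$ until they touch, and from then on the flow moves linearly onto the shortest path. Uniqueness, Dijkstra's ordering, the absence of crossings and termination all follow from this description. It also identifies the rule by which LARS interleaves its two searches: it keeps the volumes of the two cones equal.

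\end{document}
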